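# SPYCE Revisited: A Short Proof of Asymptotic Normality and Efficiency under Outcome-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

SPYCE (Han, Ma, Marder and Garcia, 2026) estimates a regression on a right-censored covariate when censoring depends on the outcome. Its main theorem states that the estimator is asymptotically normal when one nuisance model is estimated by kernels and the other is possibly misspecified, and efficient when both are estimated by kernels. We give a short, self-contained proof of all three conclusions. It rests on an exact identity, that weighted residuals sum to zero, and on the fact that no single observation moves the fitted functions much. It needs no convergence rates, Gateaux derivatives, U-statistic projections or asymptotic representation of the conditional Kaplan–Meier estimator, and it permits smaller bandwidths. The original argument uses overlap, smoothness and kernel bounds that are missing from its list of hypotheses. We state these as conditions, and we show by example that the theorem fails without overlap.

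## 1 Introduction

To choose an endpoint for an early Huntington disease trial, one needs to know how fast each candidate outcome changes as a disease milestone approaches. The time to that milestone is a covariate, and it is censored for everyone who leaves the study first. If the sickest participants leave soonest, the censoring also depends on the outcome. Han et al. (2026) designed SPYCE for this situation. Its nuisance models can be fitted by slowly converging kernel estimators at no cost in precision. Why do these slow errors do no harm?

Let $Y$ be the outcome, $X$ the time to the milestone, $C$ the exit time and $Z$ the baseline covariates. The target is the parameter $\beta$ of the density of $Y$ given $(X,Z)$. The nuisance models are the density $\eta_1$ of $X$ given $Z$ and the density $\eta_2$ of $C$ given $(Y,Z)$. Theorem 3 of Han et al. (2026), their main result, gives the limit law of SPYCE when $\eta_1$, $\eta_2$ or both are estimated nonparametrically.

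Their proof, the only one we know, follows each estimation error separately. It starts from the uniform rates of Dabrowska (1989) and a multivariate extension of the representation of González-Manteiga and Cadarso-Suárez (1994). It then differentiates with respect to four functional parameters, expands the inverse of an estimated integral operator, and projects the resulting U-statistics. A further calculation shows that six correction terms cancel or vanish in the efficient case. General theorems for orthogonal estimating equations, such as Theorem 1 of Chen, Syrgkanis and Austern (2022), do not replace this work. They require rates and second-order bounds, and orthogonality fails when a working model is wrong.

We avoid following the errors. Each fitted conditional expectation in SPYCE is an inverse probability weighted mean, so its weighted residuals sum to zero. Integrating this identity produces a function whose weighted sample mean is exactly zero and whose population mean is, up to smoothing bias, the bias of the estimating equation. One lemma comparing these two means settles all three cases. The solution of the integral equation is never linearized, and efficiency follows from the tower property.

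The tools have earlier sources. Lemma 1 is a form of the stability lemma of Chen et al. (2022, Lemma 2). We use their double centering proof, together with a Lipschitz extension as in Combes (2015). Identity (B.3) is the Duhamel equation (Gill and Johansen, 1990). The correction terms have the augmented weighting form of Robins and Rotnitzky (1992). Lemma 3 combines the positivity of the information operator, familiar from missing data theory (Robins, Rotnitzky and Zhao, 1994), with the idea of collectively compact approximation (Anselone, 1971). All of these are proved below in the form we need.

One qualification concerns the hypotheses. The original theorem does not hold under its printed conditions alone (Section A.1). We prove its three conclusions under the conditions of Section 3.2, and Remark 1 lists what these add and why.

## 2 SPYCE and Its Estimating Function

### 2.1 Model Framework

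Write $V=(Y,Z)$ and $v=(y,z)$. We observe $n$ independent copies of $O=(W,\Delta,V)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$. The times $X$ and $C$ lie in $[0,\tau]$ and are independent given $V$.

Integrals and densities in time refer to Lebesgue measure on $[0,\tau)$ plus a unit mass at $\tau$. Those in $v$ refer to Lebesgue measure in the continuous coordinates and counting measure in the others.

Let $f(x,v)=f_{Y|X,Z}(y,x,z;\beta)$ and $s=\partial\log f/\partial\beta$. The true values are $\beta_0$, $\eta_{10}$ and $\eta_{20}$. Put $S_X(t|v)=\Pr(X\ge t\mid V=v)$ and $S_C(t|v)=\Pr(C\ge t\mid V=v)$, and let $\lambda_C=\eta_{20}/S_C$.

We write $P_n$ for the sample mean. The symbols $P$ and $E$ integrate over a new observation from the true law, with all estimates held fixed.

### 2.2 Building Blocks

A pair $(\eta_1,\eta_2)$ defines two linear maps,
$$
Nu(c,v)=\int I(x>c)\,u(x,v)f(x,v)\eta_1(x,z)\,dx,\qquad Gg(v)=\int g(c,v)\eta_2(c,v)\,dc .
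$$
Everything else is built from $N$ and $G$. Set $Ru=Nu/N1$ for $c<\tau$, and $Ru=0$ for $c=\tau$. Define
$$
Qg(x,z)=\int f(x,v)\,G\{I(c<x)g\}(v)\,dy,\qquad p=1-Q1,\qquad L\alpha=p\alpha+QR\alpha,
$$
$$
r(x,z)=\int f(x,v)\,G\{I(c\ge x)s(x,\cdot)\}(v)\,dy+QRs(x,z).
$$
Let $a(x,z)$ solve $La=r$, and put $u=s-a$. The estimating function of SPYCE, denoted $S_{\rm eff}$ in equations (6)–(7) of Han et al. (2026), is
$$
\psi(O)=T(X,C,V),\qquad T(x,c,v)=I(x\le c)\,u(x,v)+I(x>c)\,Ru(c,v). \tag{1}
$$
In this notation the equation $La=r$ reads
$$
\int f(x,v)\,G\{T(x,\cdot,\cdot)\}(v)\,dy=0\quad\text{for all }(x,z). \tag{2}
$$

### 2.3 Double Robustness

**Proposition 1 (Two Conditional Means).** *Let $\beta=\beta_0$, and let $s$ and $a$ be bounded.*

*(i) If $\eta_2=\eta_{20}$, then $E(\psi\mid X,Z)=0$.*

*(ii) If $\eta_1=\eta_{10}$, then $E(\psi\mid C,V)=E(u\mid V)$.*

*In either case $P\psi=0$. If both models are correct, $\psi$ is the efficient score.*

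The proof is in Section B.1. These facts are due to Han et al. (2026). They illustrate the general link between double robustness and convex nuisance models (Robins, Rotnitzky and van der Laan, 2000; Ying, 2024).

## 3 Nonparametric Nuisance Models

### 3.1 The Estimators and the Three Cases

Take kernels $K_1(v,v')$, $K_2(z,z')$ and $K_3(v,v')$. Let $\hat H(c,v)=P_n\{K_1(v,V)I(W\ge c)\}$. The conditional Kaplan–Meier estimator (Beran, 1981) is
$$
\hat S_C(t|v)=\prod_{i:\,W_i<t,\ \Delta_i=0}\Big\{1-\frac{K_1(v,V_i)}{n\hat H(W_i,v)}\Big\}.
$$
The estimator $\hat S_X$ uses $\Delta_i=1$ instead. Both are truncated below at $1/n$. The weights are
$$
\hat\omega_1(O)=\frac{I(X\le C)}{\hat S_C(W|V)},\qquad \hat\omega_2(O)=\frac{I(C\le X)}{\hat S_X(W|V)},
$$
and $\omega_1,\omega_2$ denote the same weights with the true survival functions.

Almost surely $I(C\le X)=1-\Delta+I(W=\tau)$, so $\hat\omega_2$ is observable. The last term records that both times are known when $W=\tau$. Han et al. do not consider such ties, and without ties our weights equal theirs.

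The estimated maps are
$$
\hat Nu(c,v)=P_n\{K_2(z,Z)\,\hat\omega_1\, I(W>c)\,(fu)(W,y,Z^\circ)\},\qquad
\hat Gg(v)=\frac{P_n\{K_3(v,V)\,\hat\omega_2\,g(W,Y,Z^\circ)\}}{P_n\{K_3(v,V)\,\hat\omega_2\}} .
$$
We treat two versions at once. The choice $Z^\circ=Z$ gives equations (11)–(12) of Han et al., up to factors that cancel in $\hat R$. The choice $Z^\circ=z$ holds the covariate at its conditioning value, as in their population formulas (8)–(9). The versions coincide when $Z$ is discrete.

- **Case 1** uses $\hat N$ and a fixed working model $\eta_2^\star$.
- **Case 2** uses a fixed working model $\eta_1^*$ and $\hat G$.
- **Case 3** uses $\hat N$ and $\hat G$.

From now on, hats mark the objects of Section 2.2 built from these choices. Symbols without hats refer to the limiting pairs, which are $(\eta_{10},\eta_2^\star)$, $(\eta_1^*,\eta_{20})$ and $(\eta_{10},\eta_{20})$, respectively. SPYCE solves $P_n\hat\psi_\beta=0$.

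### 3.2 Regularity Conditions

Let $K_j$ have bandwidth $h_j$, order $m_j$ and $d_j$ continuous coordinates. If $d_j=0$, it is the indicator that its arguments agree. Put $m=\max_j m_j$. Let $\|q\|_m$ be the largest supremum norm of the derivatives of $q$ of order $0,\dots,m$ in the continuous coordinates of $v$. Call a function *smooth* if this norm is bounded uniformly in its other arguments.

**(A1) Kernels.** The bandwidths satisfy $nh_j^{2m_j}\to0$ and $nh_j^{2d_j}/\log n\to\infty$. Each $K_j$ is a compactly supported product kernel, possibly modified within $O(h_j)$ of the boundary. It is $O(h_j^{-d_j})$, has Lipschitz constant $O(h_j^{-d_j-1})$ in its first argument, and vanishes unless its arguments are within $O(h_j)$ of each other. For every smooth $q$,
$$
\Big|\int K_j(v,v')q(v')\,dv'-q(v)\Big|\le b_n(v)\|q\|_m,\qquad \sup_v b_n(v)\to0,\quad \int b_n(v)\,dv=o(n^{-1/2}). \tag{3}
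$$
For $K_2$, read $z$ for $v$ here and below.

**(A2) Smoothness.** The range of $V$ is a product of finite sets and compact intervals, periodic or not, on which $f_V$ is bounded away from zero. The functions $f$, $s$, $f_Z$ and the true and working nuisance densities are smooth. Moreover, $f$ and $s$ have jointly continuous first derivatives in $(x,\beta)$.

**(A3) Overlap.** For some $\varepsilon>0$, the true and working densities satisfy $f(\tau,v)\eta_1(\tau,z)\ge\varepsilon$ and $\eta_2(\tau,v)\ge\varepsilon$ for all $v$ and $\beta$.

**(A4) Nonsingularity.** The point $\beta_0$ is interior to the compact parameter set, and $B=P(\partial\psi_\beta/\partial\beta^{\rm T})|_{\beta=\beta_0}$ is invertible.

**(A5) Required only if $Z$ has a continuous coordinate and $Z^\circ=Z$.** Bound (3) also holds for $K_2$ and $K_3$ with their arguments exchanged. With probability tending to one, $\hat L^{-1}$ exists and is bounded in supremum norm by a constant, uniformly in $\beta$.

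Away from the boundary, (3) is Taylor's theorem with $b_n=O(h_j^{m_j})$. Nonnegative second-order kernels need no boundary correction. Indeed, dividing $K_j$ by $\int K_j(v,v')\,dv'$ changes no estimator and gives $b_n=O(h_j)$ on a boundary layer of volume $O(h_j)$. Higher-order kernels need the usual correction.

Condition (A3) describes, for example, follow-up that ends at $\tau$ with a positive fraction still at risk, when the outcome depends on the time to the milestone truncated at $\tau$.

**Remark 1 (Comparison with the Original Conditions).** Our bandwidth condition is weaker than (N2′) of Han et al., which requires $nh_1^{3d_1}/(\log n)^3\to\infty$. The following requirements go beyond their list (N1)–(N7).

- *Overlap.* Their Lemmas B.3 and B.4 treat $1/S_C$, $1/S_X$ and $1/N1$ as uniformly bounded. Such bounds force mass at the endpoint, which is (A3). We impose it on the working models too.
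- *Smoothness and bias.* Their Lemmas B.3–B.8 use a bounded score, uniform convergence of kernel averages, and bias of order $h_j^{m_j}$ on the whole support and in both kernel arguments. Condition (A2), bound (3) and the first part of (A5) are our explicit conditions for these steps.
- *The estimated inverse.* Their Lemma B.4 uses a bound on $\hat L^{-1}$ that is uniform in $n$, and the injectivity argument given there does not supply one. We prove this bound when $Z$ is discrete or $Z^\circ=z$. In the remaining version, $\hat L$ couples different values of $z$, and we assume the bound in (A5). A Neumann series gives it whenever $\|\hat Q\hat R\|\le\frac12\inf\hat p$, as under light censoring.

### 3.3 Asymptotic Properties

For $o=(w,\delta,v)$ and bounded functions $\gamma(c,v)$ and $\phi(x,v)$, define
$$
M\gamma(w,\delta,v)=(1-\delta)\gamma(w,v)-\int_{[0,w)}\gamma(c,v)\lambda_C(c|v)\,dc,
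$$
$$
J_1\phi(o)=\omega_1(o)\phi(w,v)+M\gamma_\phi(o),\qquad
\gamma_\phi(c,v)=\frac{E\{\phi(X,v)I(X>c)\mid V=v\}}{S_X(c|v)\,S_C(c|v)} .
$$
Define $J_2$ by exchanging $X$ and $C$. Thus $\omega_2$ replaces $\omega_1$, and $\delta I(w<\tau)$ replaces $1-\delta$. Finally, at $\beta=\beta_0$, let
$$
\phi_1(x,z)=E(\psi\mid X=x,Z=z),\qquad \phi_2(c,v)=E(\psi\mid C=c,V=v)-E(\psi\mid V=v).
$$

**Theorem 1 (Asymptotic Normality and Efficiency).** *Assume (A1)–(A5). There is a ball around $\beta_0$ in which, with probability tending to one, $P_n\hat\psi_\beta=0$ has exactly one root $\hat\beta$. This root is consistent, and*
$$
n^{1/2}(\hat\beta-\beta_0)=-B^{-1}n^{1/2}P_n(\psi+\chi)+o_p(1)\ \xrightarrow{d}\ \mathrm{Normal}\{0,\ B^{-1}\mathrm{var}(\psi+\chi)(B^{-1})^{\rm T}\},
$$
*where*

*(i) in Case 1, $\chi=-J_1\phi_1$;*

*(ii) in Case 2, $\chi=-J_2\phi_2$;*

*(iii) in Case 3, $\chi=0$ and the variance is the efficiency bound $\{P(\psi\psi^{\rm T})\}^{-1}$.*

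*The conclusion of (iii) also holds in Cases 1 and 2 when the working model is correct.*

The proof is in Sections B.2–B.4. Section A.2 identifies $\chi$ with the sums $h_{1\rm s}^\star+h_{1\rm k}^\star$ and $h_{2\rm s}^*+h_{2\rm k}^*$ of Han et al., once a sign in their Kaplan–Meier influence functions is corrected. Parts (i)–(iii) are therefore the conclusions of their Theorem 3, and the last sentence corresponds to their Proposition 3. Their proof also restricts $\beta$ to a neighborhood of $\beta_0$.

## 4 Discussion

The cost of estimating a nuisance model is determined by one conditional mean of the estimating function, $\phi_1$ or $\phi_2$. By Proposition 1, that mean vanishes when the other model is correct. Double robustness and efficiency thus come from the same two identities.

The bandwidth conditions also have a direct reading. One makes the smoothing bias $o(n^{-1/2})$, and the other does the same for the influence of a single observation on the fitted functions.

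We make no claim for designs in which a survival function decreases continuously to zero. These include the simulation design of Han et al. Section A.1 shows that a general theorem for such designs would need tail conditions, together with a rule for handling the largest observations.

---

# Supplementary Materials

## A Relation to the Original Statement

Nothing in this section is used in the proofs.

### A.1 The Need for Overlap

We give a model that meets the printed conditions for Case 1 but in which the asserted limiting variance is infinite.

Omit $Z$. Let $X$ be uniform on $[0,1]$, let $Y\in\{-1,1\}$, and take $f=(1+\beta xy)/2$ with $|\beta|\le1/2$ and $\beta_0=0$. Writing $\bar t=1-t$, let $S_C(t|1)=\bar t$ and $S_C(t|{-1})=\bar t^{\,5}$. Then $X$ and $C$ have the same support.

Take $\eta_2^\star$ uniform on $(1,2)$. Then $p=1$, $Q=0$ and $a=0$, so
$$
\psi_\beta=\frac{Y\tilde W}{1+\beta Y\tilde W},\qquad \tilde W=\Delta W+(1-\Delta)\frac{1+W}{2}.
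$$
This function and its derivative in $\beta$ are bounded, and $B=-E\tilde W^2\ne0$. The conditions on continuous coordinates are vacuous.

When $S_C=\bar t^{\,k}$, direct integration gives $E(\tilde W\mid X=x,Y)=(1+k/2)(1-\bar x^{k+1})/(k+1)$. Hence
$$
\phi_1(x)=\tfrac1{12}-\tfrac38\bar x^2+\tfrac7{24}\bar x^6,\qquad
E\{\phi_1(X)\mid X>c\}=\tfrac1{12}-\tfrac18\bar c^{\,2}+\tfrac1{24}\bar c^{\,6}.
$$
On the event $\{\Delta=1,Y=-1\}$, the variable $W$ has subdensity $\bar w^5/2$, and
$$
J_1\phi_1=\frac{\phi_1(w)}{\bar w^5}-\int_0^w\frac{5\,E\{\phi_1(X)\mid X>c\}}{\bar c^{\,6}}\,dc=-\frac1{6\bar w^3}+O(1).
$$
Since $\int_0^1\bar w^{-6}\bar w^5\,dw=\infty$, we have $\mathrm{var}(\psi+\chi)=\infty$. With the sign printed by Han et al., the integral is added instead. The leading term is then $\bar w^{-5}/6$, and the variance is again infinite.

Without overlap, Cases 2 and 3 need not even define an estimator. Suppose that $X$ and $C$ are independent and uniform on $[0,1]$. With probability $1/2$, for every $n$, the largest $W_i$ is censored, and its term in Case 3 is $0/0$. Otherwise it is uncensored and $\hat p(W_i)=0$. In Case 2 with an atomless working model, the integral equation then leaves $\hat a(W_i)$ arbitrary.

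### A.2 The Variability Functions

The influence function of $\hat S_C(t|v)$ is
$$
\xi_C(o,t)=-S_C(t|v)\,M\{I(c<t)/(S_XS_C)\}(o),
$$
as (B.3) shows. Section B.5.1 of Han et al. introduces $\xi_C$ and $\xi_X$ as these influence functions but prints them without the minus sign. The sign is needed because an observed censoring time lowers $\hat S_C$.

In Case 1, let $E^\star$ denote expectation under $\eta_2^\star$. By (1) and (2),
$$
\phi_1(x,z)=(E^\star-E)\big[I(x>C)\{u(x,V)-Ru(C,V)\}\mid X=x,Z=z\big].
$$
Substituting this into their definitions gives
$$
h_{1\rm k}^\star=-\omega_1\phi_1,\qquad
h_{1\rm s}^\star=E\{\phi_1(X,z)\,\xi_C(o,X)/S_C(X|v)\mid V=v\}=-M\gamma_{\phi_1}.
$$
The sum is $-J_1\phi_1$. In Case 2, their definitions read
$$
h_{2\rm k}^*=-\omega_2\phi_2,\qquad h_{2\rm s}^*=E\{\phi_2(C,v)\,\xi_X(o,C)/S_X(C|v)\mid V=v\},
$$
and the sum is $-J_2\phi_2$. Their matrices $B^\star$ and $B^*$ are our $B$.

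## B Technical Proofs

### B.1 Proof of Proposition 1

Part (i) is equation (2).

If $\eta_1=\eta_{10}$, then $Ru(c,v)=E(u\mid X>c,V=v)$. Hence $\psi=E(u\mid O)$, and averaging (1) over $X$ given $(C,V)$ yields (ii). The mean of $\psi$ therefore does not depend on the law of $C$ given $V$. By (2) this mean is zero when that law is $\eta_2$, so $P\psi=0$.

Now suppose both models are correct. The nuisance tangent space is spanned by the scores $E\{g(X,Z)\mid O\}$ with $Eg=0$ and the scores $E\{g(C,V)\mid O\}$ with $E(g\mid V)=0$. By (i) and (ii), $\psi$ is orthogonal to both kinds. The score for $\beta$ is $E(s\mid O)=\psi+E(a\mid O)$. Its last term is a nuisance score, because $Ea=Es-P\psi=0$. Thus $\psi$ is the efficient score. ∎

### B.2 Lemmas for Stability and Consistency

We argue coordinatewise for vectors. Let $\|\cdot\|$ be the supremum norm. Let $\|g\|_{BV}$ be $\|g\|$ plus the total variation of $g$ in time, maximized over the other arguments.

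Bounds on estimated objects are asserted on sets $\mathcal D_n$ of samples whose probability tends to one. We shrink these sets finitely many times. Constants in $\lesssim$ do not depend on $n$, on $\beta$, on the arguments, or on the sample in $\mathcal D_n$.

Put $\ell_n=\max_j(nh_j^{d_j})^{-1}$, so that $\ell_n=o(n^{-1/2})$ by (A1). Call a function $\hat g=\hat g_D$ of the sample $D$ *stable* if
$$
\|\hat g_D\|\lesssim1,\qquad \|\hat g_D-\hat g_{D'}\|\lesssim \ell_n\,d(D,D')\qquad(D,D'\in\mathcal D_n),
$$
where $d(D,D')$ counts the observations in which the two samples differ.

**Lemma 1.** *If $\hat g$ is stable, $g$ is fixed and bounded, and $P|\hat g-g|=o_p(1)$, then $(P_n-P)(\hat g-g)=o_p(n^{-1/2})$.*

*Proof.* Let $\kappa$ be the stability constant. Replace $\hat g_D(o)$ by $\inf_{D'\in\mathcal D_n}\{\hat g_{D'}(o)+\kappa\ell_nd(D,D')\}$, truncated to $[-\kappa,\kappa]$. This function is universally measurable, is unchanged on $\mathcal D_n$, and satisfies the stability bounds for all samples.

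Let $e_D=\hat g_D-g-P(\hat g_D-g)$. Form $D^i$ by replacing $O_i$ with an independent copy, and $D^{ij}$ by replacing both $O_i$ and $O_j$ with their copies. Put $\zeta_i=e_{D^i}(O_i)$ and $\zeta_{ij}=e_{D^{ij}}(O_i)$. By stability,
$$
n^{1/2}P_ne_D=n^{-1/2}\sum_i\zeta_i+O(n^{1/2}\ell_n).
$$
Write $\mathbb E$ for expectation over all observations and copies. For $i\ne j$, integrating first over $O_j$ gives $\mathbb E(\zeta_{ij}\zeta_j)=\mathbb E(\zeta_{ij}\zeta_{ji})=0$. Symmetrically, $\mathbb E(\zeta_i\zeta_{ji})=0$. Therefore
$$
\mathbb E(\zeta_i\zeta_j)=\mathbb E\{(\zeta_i-\zeta_{ij})(\zeta_j-\zeta_{ji})\}=O(\ell_n^2).
$$
It follows that $\mathbb E(n^{-1/2}\sum_i\zeta_i)^2=\mathbb E(Pe_D^2)+O(n\ell_n^2)$. The first term tends to zero by bounded convergence, and the second because $\ell_n=o(n^{-1/2})$. ∎

Stability is preserved by sums, by products, by reciprocals of functions bounded away from zero, and by integration against nonrandom measures of bounded total variation.

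It is also preserved by kernel averaging, $\hat g\mapsto P_n\{K_j(v,V)\hat g(O,\cdot)\}$, provided that $P_n|K_j(v,V)|\lesssim1$. Indeed, the observations shared by $D$ and $D'$ contribute $O\{\ell_nd(D,D')\}$ to the difference, and each remaining observation contributes $O(\ell_n)$. The proviso is verified in the next proof. We call these facts the *closure rules*.

Let $\|g\|_*$ be $\|g\|_{BV}$ plus the Lipschitz constant of $g$ in $y$. When (A5) applies, add its Lipschitz constant in $z$.

**Lemma 2.** *The functions $\hat H$, $\hat S_C$ and $\hat S_X$ are stable and bounded away from zero. They converge uniformly in probability to $f_VS_XS_C$, $S_C$ and $S_X$. Moreover, $\|\hat Rg\|+\|\hat Gg\|\lesssim\|g\|$, and there is $\rho_n=o_p(1)$, free of $g$ and $\beta$, such that*
$$
\|(\hat R-R)g\|+\|(\hat G-G)g\|\le\rho_n\|g\|_* . \tag{B.1}
$$

*Proof.* For $K$ equal to $K_j$ or $|K_j|$, and any fixed bounded function $e$,
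$$
\sup_v\ \sup_{\|g\|_{BV}\le1}\big|(P_n-P)\{K(v,V)e(O)g(W)\}\big|=o_p(1). \tag{B.2}
$$
To see this, write $g$ as a difference of monotone functions. This reduces the claim to $g(w)=I(w\ge t)$, uniformly in $t$. At each $(t,v)$, Hoeffding's inequality bounds the probability of a deviation $\epsilon$ by $2\exp(-c\,\epsilon^2nh_j^{2d_j})$ for a constant $c>0$. By (A1), a union bound covers a grid of mesh $n^{-2}$. Between grid points, use the Lipschitz bound in $v$ and monotonicity in $t$, treating the positive and negative parts of $Ke$ separately.

By (B.2) and (3), $P_n|K_j(v,V)|\lesssim1$ and $\hat H\to f_VS_XS_C$ uniformly. The limit is bounded below by (A2) and (A3), and $\hat H$ is stable by the closure rules.

The numbers $x_i=K_1(v,V_i)/\{n\hat H(W_i,v)\}$ thus satisfy $\max_i|x_i|\lesssim\ell_n$ and $\sum_i|x_i|\lesssim1$. Hence $\|\log\hat S_C\|_{BV}\lesssim1$, and the truncation at $1/n$ is inactive. For an observation shared by $D$ and $D'$, the term $\log(1-x_i)$ changes by at most a constant times $n^{-1}|K_1(v,V_i)|\,\ell_nd(D,D')$. Every other term is $O(\ell_n)$. So $\hat S_C$ is stable.

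At a censored time $W_i$, the ratio $S_C/\hat S_C$ jumps by $x_iS_C(W_i|v)/\hat S_C(W_i+|v)$. Between jumps, its derivative is $-\lambda_CS_C/\hat S_C$. Adding these increments gives the exact identity
$$
\frac{S_C(t|v)}{\hat S_C(t|v)}-1=P_n\{K_1(v,V)\,M\hat\gamma_t(W,\Delta,v)\},\qquad
\hat\gamma_t(c,v)=\frac{I(c<t)\,S_C(c|v)}{\hat S_C(c+|v)\,\hat H(c,v)} . \tag{B.3}
$$

For any bounded $\gamma$,
$$
E\{M\gamma(W,\Delta,v)\mid V=v'\}=\int_{[0,\tau)}\gamma(c,v)\,(S_XS_C)(c|v')\,\{\lambda_C(c|v')-\lambda_C(c|v)\}\,dc .
$$
This is smooth in $v'$ and vanishes at $v'=v$. So (3) gives
$$
\big|P\{K_1(v,V)\,M\gamma(W,\Delta,v)\}\big|\lesssim b_n(v)\|\gamma\| . \tag{B.4}
$$
Since $\|\hat\gamma_t\|_{BV}\lesssim1$, (B.2) and (B.4) show that (B.3) is uniformly $o_p(1)$. The argument for $\hat S_X$ is symmetric.

Finally, in $\hat Ng$ and in the numerator of $\hat Gg$, replace $\hat\omega_j$ by $\omega_j$. Also replace the arguments $Y$ and $Z^\circ$ of the integrands by $y$ and $z$. These changes cost $o_p(1)\|g\|_*$. We have $E\{\omega_1g(W)\mid V\}=E\{g(X)\mid V\}$ and $E\{\omega_2g(W)\mid V\}=E\{g(C)\mid V\}$. By (B.2) and (3), the two averages are therefore within $o_p(1)\|g\|_*$ of $f_ZNg$ and $f_VGg$. Taking $g=1$ shows that both denominators are bounded away from zero, and the remaining claims follow. ∎

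**Lemma 3.** *The solution $a$ exists, satisfies $\|a\|_{BV}\lesssim1$, and is Lipschitz in $z$. Also $\|\hat L^{-1}\|\lesssim1$. The functions $\hat a$, $\hat R\hat u$ and $\hat\psi$ are stable, and they converge in probability to $a$, $Ru$ and $\psi$, uniformly in their arguments and in $\beta$.*

*Proof.* We use the method of continuity (Gilbarg and Trudinger, 2001, Theorem 5.2). Let $L_0,L_1$ be bounded operators on a Banach space, and put $L_\theta=(1-\theta)L_0+\theta L_1$. If $\|\alpha\|\lesssim\|L_\theta\alpha\|$ for all $\alpha$, uniformly in $\theta\in[0,1]$, and $L_0$ is onto, then $L_1$ is onto. Our space consists of the bounded measurable functions of $(x,z)$.

*The limiting operator.* By (A3), $p\ge\varepsilon$ and $N1\ge\varepsilon$. For each $z$, Fubini's theorem gives
$$
\int\alpha\,(QR\alpha)\,\eta_1\,dx=\iint (R\alpha)^2\,(N1)\,\eta_2\,dc\,dy\ge0 .
$$
If $p\alpha+\theta QR\alpha=g$, it follows that $\varepsilon\int\alpha^2\eta_1\,dx\le\int\alpha g\,\eta_1\,dx$. Hence
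$$
|R\alpha|\lesssim\Big(\int\alpha^2\eta_1\,dx\Big)^{1/2}\lesssim\|g(\cdot,z)\| .
$$
Now $\alpha=(g-\theta QR\alpha)/p$ gives $\|\alpha(\cdot,z)\|\lesssim\|g(\cdot,z)\|$. Multiplication by $p$ is onto, so $L$ is invertible and $\|L^{-1}\|\lesssim1$.

The map $x\mapsto G\{I(c<x)g\}(v)$ is the distribution function of a signed measure with total variation $\lesssim\|g\|$. The same holds for $\hat G$. As $f$ is Lipschitz in $x$,
$$
\|Qg\|_{BV}+\|\hat Qg\|_{BV}\lesssim\|g\| . \tag{B.5}
$$
Likewise $\|r\|_{BV}\lesssim1$, so $a=(r-QRa)/p$ satisfies $\|a\|_{BV}\lesssim1$. The operator $L$ acts separately for each $z$. Both it and $r$ are Lipschitz in $z$, and hence so is $a=L^{-1}r$.

*The estimated operator.* From (B.1) and the bound $\|Rg\|_*\lesssim\|g\|_*$ we obtain
$$
\|\hat p-p\|+\|\hat r-r\|\lesssim\rho_n,\qquad \|(\hat L-L)\alpha\|\lesssim\rho_n\|\alpha\|_* . \tag{B.6}
$$
When (A5) applies, it supplies the bound on $\hat L^{-1}$. Otherwise $\|\alpha\|_*=\|\alpha\|_{BV}$ for functions of $(x,z)$, and we argue as follows.

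Write $(1-\theta)L+\theta\hat L=p_\theta+A_\theta$, where $p_\theta=(1-\theta)p+\theta\hat p\ge\varepsilon/2$. By (B.5), $\|A_\theta\alpha/p_\theta\|_{BV}\lesssim\|\alpha\|$. If $(p_\theta+A_\theta)\alpha=g$, then $\alpha=g/p_\theta-A_\theta\alpha/p_\theta$. Apply the boundedness of $\hat L-L$ to the first term and (B.6) to the second. This gives
$$
\|\alpha\|\lesssim\|L\alpha\|\le\|g\|+\|(\hat L-L)\alpha\|\lesssim\|g\|+\rho_n\|\alpha\| .
$$
When $\rho_n$ is small, the last term is absorbed into the left side. The method of continuity then shows that $\hat L$ is invertible with $\|\hat L^{-1}\|\lesssim1$.

*Consistency and stability.* We have
$$
\hat a-a=\hat L^{-1}\{(\hat r-r)-(\hat L-L)a\},\qquad
\hat a_D-\hat a_{D'}=\hat L_D^{-1}\{(\hat r_D-\hat r_{D'})-(\hat L_D-\hat L_{D'})\hat a_{D'}\}.
$$
The first expression is $O(\rho_n)$ by (B.6). By the closure rules, $\hat r$ is stable, and so is $\hat L\alpha$, uniformly over $\|\alpha\|\le1$. The second expression therefore shows that $\hat a$ is stable. The claims for $\hat R\hat u$ and $\hat\psi$ follow from Lemma 2 and the closure rules. ∎

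### B.3 Lemma for Weighted Means

**Lemma 4.** *Let $\hat\phi(x,v)$ be stable. Let $\phi$ be fixed, bounded and continuous in $v$, and suppose that $E|\hat\phi(X,V)-\phi(X,V)|=o_p(1)$. Then*
$$
P_n\{\hat\omega_1\hat\phi(W,V)\}=E\hat\phi(X,V)+(P_n-P)J_1\phi+o_p(n^{-1/2}).
$$
*The same holds with $(C,\hat\omega_2,J_2)$ in place of $(X,\hat\omega_1,J_1)$.*

*Proof.* By Lemmas 1 and 2,
$$
P_n(\hat\omega_1\hat\phi)=P(\hat\omega_1\hat\phi)+(P_n-P)(\omega_1\phi)+o_p(n^{-1/2}).
$$
By (B.3) and Fubini's theorem,
$$
P(\hat\omega_1\hat\phi)=E\Big\{\hat\phi(X,V)\frac{S_C(X|V)}{\hat S_C(X|V)}\Big\}=E\hat\phi(X,V)+P_n\hat g,
$$
where
$$
\hat g(w,\delta,v')=\int K_1(v,v')\,M\hat\gamma(w,\delta,v)\,dv,\qquad
\hat\gamma(c,v)=\frac{f_V(v)\,S_C(c|v)\,E\{\hat\phi(X,v)I(X>c)\mid V=v\}}{\hat S_C(c+|v)\,\hat H(c,v)} .
$$
The closure rules show that $\hat g$ is stable, and (B.4) gives $P\hat g=o_p(n^{-1/2})$.

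By Lemma 2, $\int\sup_c|\hat\gamma-\gamma_\phi|\,dv=o_p(1)$. Replacing $\hat\gamma$ by $\gamma_\phi$ therefore changes $\hat g$ by $o_p(1)$ in $L_1(P)$. By continuity in $v$, the resulting function converges boundedly to $M\gamma_\phi$ at every interior $v'$. So Lemma 1 applies again and yields
$$
P_n\hat g=(P_n-P)M\gamma_\phi+o_p(n^{-1/2}).
$$
This proves the first statement. The second follows by exchanging $X$ and $C$. ∎

### B.4 Main Proof of Theorem 1

In Steps 1–3 we fix $\beta=\beta_0$.

**Step 1: Reduction to the bias.** Lemmas 1 and 3, together with $P\psi=0$, give
$$
P_n\hat\psi=P_n\psi+P\hat\psi+o_p(n^{-1/2}).
$$
Let $j=1$ in Case 1, and $j=2$ in Cases 2 and 3. We shall construct $\hat\phi$ that satisfies the hypotheses of Lemma 4 with limit $\phi_j$, and for which
$$
P_n(\hat\omega_j\hat\phi)=0,\qquad E\hat\phi=P\hat\psi+o_p(n^{-1/2}). \tag{B.7}
$$
Since $PJ_j\phi_j=E\phi_j=0$, Lemma 4 then gives $P\hat\psi=-P_nJ_j\phi_j+o_p(n^{-1/2})$. Thus
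$$
P_n\hat\psi=P_n(\psi-J_j\phi_j)+o_p(n^{-1/2}). \tag{B.8}
$$

To compute $E\hat\phi$ we use a consequence of (3). If $\Phi$ is smooth in $v'$, uniformly in $v$ and in the sample, then
$$
\iint K(v,v')\Phi(v,v')\,dv'\,dv=\int\Phi(v,v)\,dv+o(n^{-1/2}),\qquad K\in\{K_2,K_3\}. \tag{B.9}
$$
Under (A5), smoothness in $v$ also suffices. Below, $z^\circ$ stands for $z'$ or $z$ according as $Z^\circ=Z$ or $Z^\circ=z$.

**Step 2: Case 1.** Define
$$
\hat\phi(x,z')=\iint K_2(z,z')\,I(x>c)\,f(x,y,z^\circ)\,\{\hat u(x,y,z^\circ)-\hat R\hat u(c,v)\}\,(\eta_2^\star-\eta_{20})(c,v)\,dc\,dv .
$$
Then $P_n(\hat\omega_1\hat\phi)$ is an integral of $\hat N\hat u-(\hat N1)\hat R\hat u$, which is identically zero.

To find $E\hat\phi(X,Z)$, integrate against $\eta_{10}(x,z')f_Z(z')$ and apply (B.9). The factor multiplying $K_2$ is smooth in $z'$. The only exception is the term containing $\hat u(x,y,z')$ when (A5) applies, and that term is smooth in $z$.

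Once $z'=z$, we have $I(x>c)(\hat u-\hat R\hat u)=\hat u-\hat T$. The term $\hat u$ does not depend on $c$, so it integrates to zero against $\eta_2^\star-\eta_{20}$. Hence
$$
E\hat\phi=\iiint \hat T\,f\,\eta_{10}\,f_Z\,(\eta_{20}-\eta_2^\star)\,dx\,dc\,dv+o_p(n^{-1/2}).
$$
The $\eta_{20}$ part is $P\hat\psi$. The $\eta_2^\star$ part vanishes because $\hat T$ satisfies (2). This proves (B.7).

The function $\hat\phi$ is stable by the closure rules. By Lemma 3, removing the hats changes it by $o_p(1)$ uniformly. By continuity in $z$, what remains converges boundedly, at interior points, to $\iint Tf(\eta_{20}-\eta_2^\star)\,dc\,dy=\phi_1$. So Lemma 4 applies.

**Step 3: Cases 2 and 3.** Let
$$
\hat\nu(c,v',v)=\int\big[I(x\le c)\{s(x,y',z^\circ)-\hat a(x,z)\}+I(x>c)\,\hat R\hat u(c,y',z^\circ)\big]f_{X|V}(x|v)\,dx,
$$
where $f_{X|V}$ is the true conditional density. Define its weighted mean and the integrated residual by
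$$
\hat\mu(v)=\frac{P_n\{K_3(v,V)\,\hat\omega_2\,\hat\nu(W,V,v)\}}{P_n\{K_3(v,V)\,\hat\omega_2\}},\qquad
\hat\phi(c,v')=\int K_3(v,v')\{\hat\nu(c,v',v)-\hat\mu(v)\}\,dv .
$$
For each $v$ the weighted residuals sum to zero, so $P_n(\hat\omega_2\hat\phi)=0$. Since $f_{X|V}f_V=f\eta_{10}f_Z$, the integral equation gives
$$
E\hat\mu(V)=E\{(\hat r-\hat L\hat a)(X,Z)\}=0 .
$$

To find $E\hat\phi(C,V)$, integrate against $\eta_{20}(c,v')f_V(v')$ and apply (B.9). The function $\hat R\hat u$ is smooth in $y'$, because $y'$ enters it only through $f$ and $s$. The factor multiplying $K_3$ is therefore smooth in $v'$. The only exception is the term containing $\hat R\hat u(c,v')$ when (A5) applies, and that term is smooth in $v$. Hence
$$
E\hat\phi=E\hat\nu(C,V,V)-E\hat\mu(V)+o_p(n^{-1/2})=P\hat\psi+o_p(n^{-1/2}),
$$
which proves (B.7).

Again $\hat\phi$ is stable by the closure rules. By Lemma 3, $\hat\nu$ converges uniformly to a function that is continuous in $v$ and equals $E(\psi\mid C=c,V=v')$ at $v=v'$. By (B.1), $\hat\mu$ converges uniformly to $E(\psi\mid V=v)$. As in Step 2, it follows that $E|\hat\phi-\phi_2|=o_p(1)$, and Lemma 4 applies.

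**Step 4: Solving for $\beta$.** Let $\Psi_n(\beta)=P_n\hat\psi_\beta$. On $\mathcal D_n$, the function $\hat\psi_\beta$ is built from $f$ and $s$ by bounded linear maps free of $\beta$, products, division by functions bounded away from zero, and inversion of $\hat L$. By (A2), Lemma 3 and the chain rule, the derivative $\Psi_n'$ has a modulus of continuity that depends on neither $n$ nor the sample.

Lemma 3 and the law of large numbers give $\Psi_n(\beta)\to P\psi_\beta$ in probability for each $\beta$. Comparing difference quotients then shows that $\Psi_n'(\beta_0)\to B$ in probability.

Consequently, on a small fixed closed ball around $\beta_0$, we have $\|I-B^{-1}\Psi_n'\|\le1/2$ with probability tending to one. By (B.8), $\Psi_n(\beta_0)=O_p(n^{-1/2})$. The map $\beta\mapsto\beta-B^{-1}\Psi_n(\beta)$ is therefore a contraction of the ball into itself, with probability tending to one. Its unique fixed point $\hat\beta$ satisfies $|\hat\beta-\beta_0|\le2|B^{-1}\Psi_n(\beta_0)|=O_p(n^{-1/2})$, and so
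$$
0=\Psi_n(\hat\beta)=\Psi_n(\beta_0)+\{B+o_p(1)\}(\hat\beta-\beta_0).
$$
Together with (B.8) and the central limit theorem, this proves the stated expansion with $\chi=-J_j\phi_j$. In particular, (i) and (ii) hold.

**Step 5: Efficiency.** Suppose the limiting pair is $(\eta_{10},\eta_{20})$. This holds in Case 3, and in Cases 1 and 2 when the working model is correct. Proposition 1 gives $\phi_1=\phi_2=0$, so $\chi=0$.

Differentiate (2) in $\beta$ and average over $(X,Z)$ to obtain $B=-E(\psi s^{\rm T})$. Since $E(\psi\mid X,Z)=0$ and $\psi=E(u\mid O)$,
$$
B=-E(\psi u^{\rm T})=-P(\psi\psi^{\rm T}).
$$
The limiting variance is therefore $\{P(\psi\psi^{\rm T})\}^{-1}$. By Proposition 1, this is the efficiency bound. ∎
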